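\documentclass[10pt,twocolumn]{article}
\usepackage[margin=0.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{\bf Sharp convergence threshold and rates for the Difference-of-Convex algorithm\\ with a relatively hypoconvex term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Difference-of-Convex algorithm (DCA) for $f_1-f_2$ when $f_1$ is convex and the curvature of the differentiable term $f_2$ lies between $a\le 0$ and $b\ge 0$ times that of $f_1$. This setting contains mirror descent. For $a<0$ the objective need not decrease. We show that, if $b-a<1$, a duality gap nevertheless contracts by the factor $b-a$ at every iteration, and that this factor is exact. If $a<0<b$ and $b-a>1$, DCA can have an attracting cycle, already when $f_1$ is the entropy in two variables and the objective is strictly convex.

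For mirror descent on objectives that are $L$-smooth and $\mu$-strongly convex relative to a kernel, the stepsize threshold valid for all kernels is therefore $\min\{1/(L-\mu),2/L\}$, assuming well-defined iterations and bounded sublevel sets. We also prove that no predetermined stepsize schedule improves on the constant stepsize $1/L$ in the dimension-free worst case, even for the entropy kernel. Finally, for $b=\infty$ and in dimension at least two, we determine the threshold for each individual $f_1$ with an open domain and a continuous positive definite Hessian.
\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\label{eq:DC}\tag{DC}
\minimize_{x\in\R^d}\ F(x):=f_1(x)-f_2(x),
\end{equation}
with $f_1$ convex and $F^*:=\inf F$ finite. The Difference-of-Convex algorithm (DCA) \cite{PL97} repeatedly minimizes $f_1$ minus a linearization of $f_2$.

The classical theory requires $f_2$ to be convex; see \cite{AKZ} for exact rates. Rotaru, Patrinos and Glineur \cite{RPG24} allow $f_2$ to be hypoconvex. They prove that DCA remains a descent method as long as the lower curvatures of the two terms satisfy $\mu_1+\mu_2\ge0$, and they ask which split of $F$ gives the best rate. Their follow-up \cite{RPG25} optimizes the rates over quadratic shifts of both terms.

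These conditions refer to a Euclidean norm, whereas DCA uses none. Near a fixed point, its behavior depends only on the eigenvalues of $(\nabla^2f_1)^{-1}\nabla^2f_2$ (see, e.g., \cite{Niu}). This suggests measuring the curvature of $f_2$ against that of $f_1$:
\begin{equation}\label{eq:rel}
a\,\nabla^2 f_1\ \preceq\ \nabla^2 f_2\ \preceq\ b\,\nabla^2 f_1,\qquad a\le0\le b .
\end{equation}
For quadratic $f_1$, the condition $\mu_1+\mu_2>0$ becomes $a>-1$. We ask how much relative hypoconvexity DCA tolerates for a general $f_1$, and whether it ever pays to use it.

The same question can be asked about mirror descent, which is DCA for a particular split (see also \cite{FFS}). Under relative smoothness with constant $L$, the case $a<0$ corresponds to stepsizes $\gamma>1/L$. Convergence is known for $\gamma\le1/L$ \cite{BDX,LFN}; see \cite{BSTV} for nonconvex objectives. Bauschke, Bolte and Teboulle \cite{BBT} extend the range to $\gamma<(1+\alpha)/L$, where $\alpha\in[0,1]$ is the symmetry coefficient of the kernel; see \cite{BBCTW} for linear rates. For the Shannon and Burg entropies, however, $\alpha=0$. To our knowledge, no general convergence theorem for constant stepsizes beyond $1/L$ was available for such kernels, and it was not known whether $(1+\alpha)/L$ is necessary for convergence.

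Our results are the following.
\begin{itemize}
\item If $b-a<1$, a duality gap contracts by the factor $b-a$ at every iteration, for every convex $f_1$ (Theorem~\ref{thm:one}). This gives linear rates (Theorem~\ref{thm:rates}), and the factor is exact for any number of iterations (Theorem~\ref{thm:tight}).

\item We determine all $(a,b)$ for which DCA can cycle (Theorem~\ref{thm:cycle}). For $a<0$, the boundary is the line $b-a=1$. This yields the stepsize threshold of mirror descent over all kernels (Corollary~\ref{cor:md}). In particular, for each stepsize $\gamma>1/L$, entropic mirror descent fails on some convex problem in two variables.

\item On convex problems, among all predetermined sequences of relative curvature shifts, the best worst case is achieved by keeping $f_2$ just convex (Theorem~\ref{thm:best}). Acceleration by stepsize schedules \cite{AP} thus has no dimension-free counterpart for the entropy.

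\item If $b=\infty$ and $d\ge2$, the bound of \cite{BBT} is the exact threshold for every $f_1$ with an open domain and a continuous positive definite Hessian (Theorem~\ref{thm:fixed}). Among these functions, only quadratics admit the full range $a>-1$.
\end{itemize}

The closest earlier lower bounds are those of Dragomir, Taylor, d'Aspremont and Bolte \cite{DTAB}. They extend performance estimation \cite{DT,THG} to Bregman methods and show that the rate $1/N$ is optimal on convex problems when the kernel is chosen adversarially. Performance estimation for the entropy is studied in \cite{Dra}. Cycles of entropic iterations with large stepsizes appear in congestion games \cite{PPP}. Our examples have a convex objective, and their stepsize can be arbitrarily close to the convergent range.

\section{Theoretical background}

The following definition expresses \eqref{eq:rel} without second derivatives. It allows $f_1$ to be nonsmooth and to encode constraints.

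\begin{definition}\label{def:class}
Let $-\infty<a\le0\le b\le\infty$. A pair $(f_1,f_2)$ belongs to $\C_{a,b}$ if:
\begin{enumerate}
\item[(i)] $f_1$ is proper, lower semicontinuous and convex;
\item[(ii)] $f_2$ is finite on $\dom f_1$ and differentiable at every point where $\partial f_1$ is nonempty;
\item[(iii)] $f_2-af_1$ and, if $b<\infty$, $bf_1-f_2$ are convex on $\dom f_1$;
\item[(iv)] $F=f_1-f_2$ is bounded below on $\dom f_1$.
\end{enumerate}
We write $\rho:=b-a$. When $a<0$, we call $f_2$ \emph{relatively hypoconvex}.
\end{definition}

The class grows with the interval $[a,b]$. If $b\le1$, then $F=(1-b)f_1+(bf_1-f_2)$ is convex.

\medskip\noindent\textbf{DCA iteration.} Starting from $x^0$ and some $y^0\in\partial f_1(x^0)$, set
\begin{equation}\label{eq:DCA}\tag{DCA}
\begin{aligned}
y^{k+1}&=\nabla f_2(x^k),\\
x^{k+1}&\in\argmin_w\,\{f_1(w)-\langle y^{k+1},w\rangle\}.
\end{aligned}
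\end{equation}
The vector $y^0$ is used only in the analysis.

\begin{assumption}\label{ass}
We have $\partial f_1(x^0)\neq\emptyset$, and the minima in \eqref{eq:DCA} are attained along the run.
\end{assumption}

This assumption is in force for all runs below. The minima are always attained if $f_1$ is supercoercive or has a bounded domain. Since $y^k\in\partial f_1(x^k)$ for every $k$, the Bregman distances
\[
D_k(u):=f_1(u)-f_1(x^k)-\langle y^k,u-x^k\rangle
\]
are nonnegative. The number $T_k:=D_{k+1}(x^k)$ is the criticality measure of \cite{AKZ,RPG24}. It vanishes exactly when $x^k$ is critical, that is, when $\nabla f_2(x^k)\in\partial f_1(x^k)$.

\begin{lemma}\label{lem:key}
Let $(f_1,f_2)\in\C_{a,b}$ and $\varphi_k:=F(x^k)-T_k$. For all $u\in\dom f_1$,
\begin{equation}\label{eq:key}
aD_k(u)\le D_{k+1}(u)-F(u)+\varphi_k\le bD_k(u),
\end{equation}
where the upper bound is omitted if $b=\infty$.
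\end{lemma}

\begin{proof}
Expanding the definitions, the middle expression equals
\[
f_2(u)-f_2(x^k)-\langle\nabla f_2(x^k),u-x^k\rangle .
\]
Let $Q=bf_1-f_2$ and $u_s=x^k+s(u-x^k)$ with $0<s\le1$. By convexity of $Q$, and since $b\ge0$ and $y^k\in\partial f_1(x^k)$,
\begin{align*}
Q(u)-Q(x^k)&\ge\frac{Q(u_s)-Q(x^k)}{s}\\
&\ge b\langle y^k,u-x^k\rangle-\frac{f_2(u_s)-f_2(x^k)}{s}.
\end{align*}
Letting $s\to0$ gives the upper bound. The same argument for $f_2+|a|f_1$ gives the lower bound.
\end{proof}

For a function $h$ differentiable at $x$, write $D_h(u,x)=h(u)-h(x)-\langle\nabla h(x),u-x\rangle$. If $h$ is strictly convex and differentiable on the interior of its domain, its \emph{symmetry coefficient} \cite{BBT} is
\[
\alpha(h):=\inf_{u\neq x}\frac{D_h(u,x)}{D_h(x,u)}\in[0,1],
\]
where $u$ and $x$ range over that interior. The next proposition restates the known descent argument \cite{BBT,AKZ}.

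\begin{proposition}[Descent range]\label{prop:descent}
Let $(f_1,f_2)\in\C_{a,b}$. If $a=0$, then $F(x^k)-F(x^{k+1})\ge T_k$. If $f_1$ is strictly convex and differentiable on its open domain, and $|a|<\alpha(f_1)$, then
\[
F(x^k)-F(x^{k+1})\ge\Big(1-\frac{|a|}{\alpha(f_1)}\Big)T_k .
\]
In both cases $\sum_kT_k<\infty$.
\end{proposition}

\begin{proof}
The lower bound in \eqref{eq:key} at $u=x^{k+1}$ reads
\begin{equation}\label{eq:phi}
F(x^{k+1})\le\varphi_k+|a|\,D_k(x^{k+1}).
\end{equation}
Substitute $\varphi_k=F(x^k)-T_k$. In the second case, use $D_k(x^{k+1})\le T_k/\alpha(f_1)$. Summability follows by telescoping.
\end{proof}

\noindent\textbf{Notation.} We write $\Delta_k:=F(x^k)-F^*$ and $\Omega:=\sup_{u\in\dom f_1}D_0(u)$. The \emph{entropy} is $H(x)=\sum_l(x_l\log x_l-x_l)$ on the nonnegative orthant, and $\Sigma$ is the probability simplex. The functions $\log$ and $\exp$ act on vectors coordinatewise. A \emph{cycle} is a periodic run of \eqref{eq:DCA} containing a noncritical point.

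\section{Rates and threshold}\label{sec:main}

When $a<0$, the objective is no longer a Lyapunov function. For example, if $d=1$, $f_1=H$ and $f_2=aH$, then $x^1=(x^0)^{a}$. As $x^0\to0$, the value $F(x^0)$ stays bounded while $F(x^1)\to\infty$. For $b<1$ we use instead
\begin{equation}\label{eq:V}
V_k:=\sup_{u\in\dom f_1}\Big\{D_k(u)-\frac{F(u)-F^*}{1-b}\Big\}\in[0,\infty].
\end{equation}
Clearly $V_0\le\Omega$, and $D_k(x^*)\le V_k$ for every minimizer $x^*$.

This quantity is a duality gap. Linearizing the first term of $F=(1-b)f_1+(bf_1-f_2)$ at $x^k$ and minimizing gives a lower bound on $F^*$, whose error is $(1-b)V_k$. The same Fenchel dual underlies the equivalence between mirror descent and conditional gradient methods \cite{Bach}.

\begin{theorem}[One-step contraction]\label{thm:one}
Let $(f_1,f_2)\in\C_{a,b}$ with $\rho=b-a<1$. Every iteration of \eqref{eq:DCA} satisfies
\begin{equation}\label{eq:one}
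V_{k+1}+\frac{1-\rho}{1-b}\,\Delta_{k+1}\ \le\ \rho\,V_k .
\end{equation}
\end{theorem}

\begin{theorem}[Linear rates]\label{thm:rates}
Let $(f_1,f_2)\in\C_{a,b}$ with $0<\rho<1$. For every $N\ge1$,
\begin{equation}\label{eq:rates}
V_N\le\rho^NV_0,\qquad \Delta_N\le\frac{1-b}{1-\rho}\,\rho^NV_0 .
\end{equation}
Suppose in addition that $F$ has bounded sublevel sets. Then, even if $V_0=\infty$, both $\Delta_N$ and $D_N(x^*)$ are $O(\hat\rho^N)$ for every $\hat\rho>\rho$ and every minimizer $x^*$.
\end{theorem}

In \eqref{eq:one} we read $0\cdot\infty$ as $\infty$. The spectral radius of the linearized iteration at a nondegenerate interior minimizer is at most $\max\{|a|,b\}$, which can be as small as $\rho/2$. The global factor $\rho$ is nonetheless exact.

\begin{theorem}[Tightness]\label{thm:tight}
Let $a\le0\le b$ with $0<\rho<1$, let $N\ge1$ and $\varepsilon>0$, and let $f_1$ be the entropy restricted to $\Sigma\subset\R^{N+2}$. Each of the inequalities
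\[
V_N\ge(\rho^N-\varepsilon)\,\Omega,\qquad
\Delta_N\ge\big((1-b)\rho^N-\varepsilon\big)\,\Omega
\]
holds for some pair $(f_1,f_2)\in\C_{a,b}$ and some $x^0$. Here $V_0\le\Omega$ and $0<\Omega<\infty$.
\end{theorem}

Beyond the line $\rho=1$, convergence itself is lost.

\begin{theorem}[Cycles]\label{thm:cycle}
The class $\C_{a,b}$ contains a pair on which \eqref{eq:DCA} has a cycle if and only if
\[
\big(a<0\ \text{ and }\ b-a>1\big)\quad\text{or}\quad(a,b)=(-1,0).
\]
If $a<0<b$ and $b-a>1$, one can take $d=2$, $f_1=H$, $f_2$ of class $C^\infty$ on the open quadrant, and $F$ strictly convex and coercive, with a cycle that attracts an open set of starting points.
\end{theorem}

\begin{table*}[t]
\centering
\caption{The three regimes of \eqref{eq:DCA} on $\C_{a,b}$. The third column gives the corresponding stepsizes of \eqref{eq:MD}, with $\bar\gamma$ as in \eqref{eq:gbar}.}
\label{tab}
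\medskip
\begin{tabular}{|l|l|l|l|}
\hline
Regime & Domain & Stepsize & Worst-case behavior\\ \hline
Descent (known) & $a=0$ & $\gamma\le1/L$ & $F$ is nonincreasing and $\min_{k<N}T_k\le\Delta_0/N$\\ \hline
Contraction & $a<0$, $b-a<1$ & $1/L<\gamma<\bar\gamma$ & $F$ may increase; linear rate $b-a$\\ \hline
Failure & $a<0$, $b-a>1$ & $\gamma>\bar\gamma$ & no convergence in general\\ \hline
\end{tabular}
\end{table*}

Table~\ref{tab} summarizes the three regimes. The proofs are given in Section~\ref{sec:proofs}.

\begin{remark}
Two variables are needed when $a>-1$. Indeed, let $d=1$ and $f_1=H$, with $f_2$ continuously differentiable on $(0,\infty)$. The derivative of $f_1+f_2$ takes the same value at both points of a $2$-cycle, which is impossible because $f_1+f_2$ is strictly convex. By Sharkovsky's theorem, a continuous self-map of an interval with no $2$-cycle has no nonconstant periodic orbit.
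\end{remark}

We now apply these results to mirror descent in its composite form. Let $h$ and $g$ be proper, lower semicontinuous and convex, and let $f$ be finite on $\dom h$. Suppose that
\begin{equation}\label{eq:muL}
Lh-f\ \text{ and }\ f-\mu h\ \text{ are convex on }\dom h,
\end{equation}
where $L>0$ and $\mu<L$, and that $h$ and $f$ are differentiable wherever $\partial(h+\gamma g)\ne\emptyset$. The iteration
\begin{equation}\label{eq:MD}\tag{MD}
\begin{aligned}
x^{k+1}\in\argmin_w\big\{g(w)&+\langle\nabla f(x^k),w\rangle\\
&+\gamma^{-1}D_h(w,x^k)\big\}
\end{aligned}
\end{equation}
is \eqref{eq:DCA} for $f_1=h+\gamma g$ and $f_2=h-\gamma f$. If $f+g$ is proper and bounded below, this pair lies in $\C_{a,b}$ with $a=\min\{0,1-\gamma L\}$ and $b=\max\{0,1-\gamma\mu\}$. Define
\begin{equation}\label{eq:gbar}
\bar\gamma:=\begin{cases}1/L,&\mu\le0,\\ 1/(L-\mu),&0\le\mu\le L/2,\\ 2/L,&L/2\le\mu<L.\end{cases}
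\end{equation}

\begin{corollary}[Stepsize threshold]\label{cor:md}
Consider \eqref{eq:MD} under \eqref{eq:muL} and Assumption~\ref{ass}.
\begin{enumerate}
\item[(i)] Let $\mu>0$ and $0<\gamma<\bar\gamma$, and let $f+g$ be bounded below with bounded sublevel sets. Then the objective error is $O(\hat\rho^N)$ for every $\hat\rho$ larger than
\[
\rho(\gamma)=\max\{1-\gamma\mu,\ \gamma(L-\mu),\ \gamma L-1\}<1 .
\]
\item[(ii)] Let $\bar\gamma<\gamma\le2/L$, $d=2$, $h=H$ and $g=0$. Then \eqref{eq:MD} has an attracting cycle for some strictly convex coercive $f$ satisfying \eqref{eq:muL}. For $\gamma>2/L$ it diverges on $f=LH$, unless started at the minimizer.
\end{enumerate}
\end{corollary}

Part (i) is Theorem~\ref{thm:rates}, since $b-a=\rho(\gamma)$. In part (ii), the inequalities $\bar\gamma<\gamma\le2/L$ give $a=1-\gamma L<0<b=1-\gamma\mu$ and $b-a>1$, so we take $f=F/\gamma$ from Theorem~\ref{thm:cycle}. For $f=LH$ the iteration is $\log x^{k+1}=(1-\gamma L)\log x^k$.

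For example, the stepsize $2/(L+\mu)$, which is optimal in Euclidean geometry, is safe for all kernels if $L<3\mu$ and can produce a cycle if $L>3\mu>0$.

Finally, we turn to the choice of the split. Take $g=0$ and $F=f$. Using stepsize $\gamma_k$ at iteration $k$ amounts to using the split $F=h/\gamma_k-(h/\gamma_k-F)$. A stepsize schedule is thus a sequence of curvature shifts by multiples of $h$. In the next statement, $\Omega=\sup_{u\in\Sigma}D_H(u,x^0)$.

\begin{theorem}[Best sequence of shifts]\label{thm:best}
Let $0\le\mu<L$ and $N\ge1$, and set
\[
c_N:=\frac{L}{\sum_{k=1}^N(1-\mu/L)^{-k}} .
\]
Consider mirror descent with kernel $H$ on a simplex $\Sigma$, applied to a function $F$ that is differentiable on the open orthant and such that $LH-F$ and $F-\mu H$ are convex on $\Sigma$.
\begin{enumerate}
\item[(i)] If $\gamma_k=1/L$ for all $k$, then $\Delta_N\le c_N\Omega$.
\item[(ii)] For any $\gamma_0,\dots,\gamma_{N-1}>0$ fixed in advance and any $\varepsilon>0$, there are such an $F$ on $\Sigma\subset\R^{N+2}$ and a starting point for which $\Delta_N\ge(c_N-\varepsilon)\Omega$.
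\end{enumerate}
\end{theorem}

Part (i) is due to Lu, Freund and Nesterov \cite{LFN}. Part (ii) shows that no schedule improves even its constant.

\section{Proofs}\label{sec:proofs}

\subsection{Performance estimation and entropic interpolation}

In the spirit of \cite{DTAB}, we describe a run by finitely many numbers subject to linear inequalities.

\begin{definition}\label{def:array}
Fix $\mu<L$ and $\gamma_0,\dots,\gamma_{N-1}>0$, and let $I=\{0,\dots,N,*\}$. An \emph{admissible array} consists of a vector $\Phi\in\R^I$, numbers $\varphi_0,\dots,\varphi_{N-1}$, and nonnegative vectors $t^0,\dots,t^N\in\R^I$ with $t^k_k=0$, such that
\begin{equation}\label{eq:array}
\begin{aligned}
(1-\gamma_kL)\,t^k_l&\le t^{k+1}_l-\gamma_k(\Phi_l-\varphi_k)\\
&\le(1-\gamma_k\mu)\,t^k_l
\end{aligned}
\end{equation}
for all $k<N$ and $l\in I$.
\end{definition}

By Lemma~\ref{lem:key}, every run in $\C_{a,b}$ with $a<b<\infty$ gives such an array. Indeed, take $\gamma_k=1$, $L=1-a$, $\mu=1-b$, $\Phi_l=F(x^l)$ and $t^k_l=D_k(x^l)$, with any $x^*\in\dom f_1$. We now prove that the entropy reproduces every admissible array, up to scaling and an arbitrarily small error.

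The mechanism is that $\nabla^2H(x)=\diag(1/x_l)$ is very large along small coordinates. A large coordinate can therefore control the partial derivatives along much smaller ones, using mixed second derivatives that are negligible relative to $\nabla^2H$.

\begin{lemma}[Control by the largest coordinate]\label{lem:bump}
Let $r>0$. Let $z^1,\dots,z^J\in\R^n$ each have a unique largest coordinate, with index $i(j)$ and value $\lambda_j$. Assume that the pairs $(i(j),\lambda_j)$ are distinct. Let $v^j\in\R^n$ satisfy
\[
v^j_{i(j)}=0,\qquad |v^j_l|<r\,(\lambda_j-z^j_l)\quad(l\ne i(j)).
\]
Then there are $\delta,K>0$ such that, for all large $M$, some $C^\infty$ function $R_M$ on the nonnegative orthant has the following properties:
\begin{enumerate}
\item[(i)] $rH+R_M$ and $rH-R_M$ are convex;
\item[(ii)] $\nabla R_M(x)=Mv^j$ if $\|M^{-1}\log x-z^j\|_\infty<\delta$;
\item[(iii)] $|R_M|\le KM\exp\big(M(\max_j\lambda_j-\delta)\big)$.
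\end{enumerate}
\end{lemma}

\begin{proof}
Choose $r'<r$ and $\delta>0$ such that $|v^j_l|<r'(\lambda_j-z^j_l-6\delta)$ for all $l\neq i(j)$, with $r'>0$, and such that distinct values among the $\lambda_j$ differ by more than $4\delta$. For $l\ne i(j)$ there is then a smooth function $\zeta_{jl}:\R\to\R$ that equals $v^j_l$ on $(-\infty,z^j_l+\delta]$, vanishes on $[\lambda_j-5\delta,\infty)$, and satisfies $|\zeta_{jl}'|\le r'$.

Take smooth $\chi,\omega:\R\to[0,1]$ as follows. The function $\chi$ equals $1$ on $[-\delta,\delta]$ and has support in $(-2\delta,2\delta)$. The function $\omega$ equals $1$ on $(-\infty,-4\delta]$ and vanishes on $[-3\delta,\infty)$. Put
\[
\chi_j(z)=\chi(z_{i(j)}-\lambda_j)\prod_{m\ne i(j)}\omega(z_m-\lambda_j).
\]
On the support of $\chi_j$, coordinate $i(j)$ is the unique largest one and lies within $2\delta$ of $\lambda_j$. Hence these supports are disjoint. With $z=M^{-1}\log x$, define
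\[
R_M(x)=M\sum_j\sum_{l\ne i(j)}x_l\,\chi_j(z)\,\zeta_{jl}(z_l).
\]
Each one-variable factor is constant near $-\infty$, so $R_M$ extends smoothly to the closed orthant. Near $z^j$ we have $R_M(x)=M\langle v^j,x\rangle$, which gives (ii). A nonzero term has $x_l\le e^{M(\lambda_j-5\delta)}$, which gives (iii).

To prove (i), consider one term $Mx_lG(z)$, where $G(z)=\chi_j(z)\zeta_{jl}(z_l)$. Let $A$ be its Hessian with respect to $x$, multiplied on both sides by $\diag(\sqrt{x})$. Denote derivatives of $G$ with respect to $z$ by subscripts. For $m,m'\neq l$, differentiation gives
\begin{align*}
A_{ll}&=G_l+M^{-1}G_{ll},\\
A_{lm}&=\sqrt{x_l/x_m}\,\big(G_m+M^{-1}G_{lm}\big),\\
A_{mm'}&=\frac{x_l}{\sqrt{x_mx_{m'}}}\big(M^{-1}G_{mm'}-\mathbf 1_{m=m'}G_m\big).
\end{align*}
The derivatives of $G$ are bounded independently of $M$. A derivative involving a variable $m\ne l$ can be nonzero only if $z_m\ge\lambda_j-4\delta$ and $z_l\le\lambda_j-5\delta$. In that case $x_l/x_m\le e^{-M\delta}$. Moreover, $\omega(z_l-\lambda_j)=1$ near the support of $\zeta_{jl}$, so $G_l=\chi_j\zeta_{jl}'$.

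Thus, uniformly in $x$, we have $A_{ll}=\chi_j\zeta_{jl}'+o(1)$, and all other entries of $A$ are $o(1)$. At most one $j$ contributes at any point. The normalized Hessian of $R_M$ is therefore within $o(1)$ of a diagonal matrix with entries in $[-r',r']$. The normalized Hessian of $H$ is the identity, so (i) holds in the open orthant for large $M$. It extends to the closed orthant by continuity.
\end{proof}

\begin{proposition}[Entropic interpolation]\label{prop:interp}
Given an admissible array and $\varepsilon>0$, there are $M>0$, a function $F$ and a point $x^0>0$ in $\Sigma\subset\R^I$ with the following properties. The function $F$ is smooth on the open orthant, and $LH-F$ and $F-\mu H$ are convex. The entropic mirror descent iterates on $\Sigma$ with stepsizes $\gamma_k$ satisfy, for all $k\le N$ and $u\in\Sigma$,
\begin{gather*}
|M^{-1}F(u)-\langle\Phi,u\rangle|\le\varepsilon,\qquad\|x^k-e_k\|_1\le\varepsilon,\\
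|M^{-1}D_H(u,x^k)-\langle t^k,u\rangle|\le\varepsilon,
\end{gather*}
where $e_k$ is the $k$-th vertex of $\Sigma$.
\end{proposition}

\begin{proof}
We first make the array strict. For $\nu\in(\mu,L)$, set $\xi_0=1$ and $\xi_{k+1}=(1-\gamma_k\nu)\xi_k$. Since $\xi_k$ is a polynomial of degree $k$ in $\nu$, we can choose $\nu$ so that $\xi_0,\dots,\xi_N$ are distinct. Let $\xi_*$ be a further distinct number, and put
\begin{gather*}
\hat t^k_l=\tfrac12(\xi_l-\xi_k)^2,\qquad\hat\Phi_l=\tfrac\nu2\xi_l^2,\\
\hat\varphi_k=\hat\Phi_k-\hat t^{k+1}_k/\gamma_k .
\end{gather*}
Expanding the squares gives
\[
\hat t^{k+1}_l-\gamma_k(\hat\Phi_l-\hat\varphi_k)=(1-\gamma_k\nu)\,\hat t^k_l .
\]
The conditions of Definition~\ref{def:array} are linear. After adding a small multiple of this array to the given one, we may thus assume that $t^k_l>0$ and that both inequalities in \eqref{eq:array} are strict whenever $l\neq k$.

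Let $\bar\nu=(L+\mu)/2$ and $r=(L-\mu)/2$. For $k<N$ set $z^k=-t^k$ and define $v^k$ by
\[
\gamma_kv^k_l=t^{k+1}_l-\gamma_k(\Phi_l-\varphi_k)-(1-\gamma_k\bar\nu)\,t^k_l .
\]
The unique largest coordinate of $z^k$ has index $k$ and value $0$. By \eqref{eq:array}, $v^k_k=0$ and $|v^k_l|<rt^k_l$ for $l\ne k$. Lemma~\ref{lem:bump} provides $R_M$, and we set
\[
F=\bar\nu H+M\langle\Phi,\cdot\rangle+R_M .
\]
Then $LH-F$ and $F-\mu H$ are convex.

Let $x^k\in\Sigma$ be proportional to $\exp(-Mt^k)$. The normalizing sum lies in $[1,N+2]$, so $\nabla R_M(x^k)=Mv^k$ for $k<N$ and large $M$. Up to a multiple of the all-ones vector, $\log x^k-\gamma_k\nabla F(x^k)$ therefore equals
\[
-M\big[(1-\gamma_k\bar\nu)t^k+\gamma_k\Phi+\gamma_kv^k\big],
\]
and hence $-Mt^{k+1}$. This is the entropic update on $\Sigma$, so $x^0,\dots,x^N$ are exactly the iterates. As $M\to\infty$, we have $x^k\to e_k$ and $\sup|R_M|\to0$. Since $H$ is bounded on $\Sigma$, the three estimates follow.
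\end{proof}

\subsection{Proof of Theorem \ref{thm:one}}

\begin{proof}
We may assume that $V_k<\infty$ and, after adding a constant to $f_2$, that $F^*=0$. Combining the upper bound in \eqref{eq:key} with \eqref{eq:phi} gives
\begin{equation}\label{eq:comb}
\begin{aligned}
D_{k+1}(u)\le{}&F(u)-\Delta_{k+1}\\
&+bD_k(u)+|a|D_k(x^{k+1}).
\end{aligned}
\end{equation}
Let $w=1/(1-b)$, so that $1-w=-bw$. Subtracting $wF(u)$ and regrouping,
\begin{align*}
D_{k+1}(u)-wF(u)\le{}&b\,\big[D_k(u)-wF(u)\big]\\
&+|a|\,\big[D_k(x^{k+1})-w\Delta_{k+1}\big]\\
&-(1-|a|w)\,\Delta_{k+1}.
\end{align*}
Both brackets are at most $V_k$. Moreover, $b+|a|=\rho$ and $1-|a|w=(1-\rho)/(1-b)$. Taking the supremum over $u$ proves \eqref{eq:one}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rates}}

\begin{proof}
The bounds \eqref{eq:rates} follow by iterating \eqref{eq:one}, whose terms are nonnegative.

For the second claim, let $F^*=0$. The upper bound in \eqref{eq:key} for $k=0$ can be rewritten as
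\[
(1-b)D_0(u)\le F(u)-F(x^0)-\langle y^0-y^1,u-x^0\rangle .
\]
A convex function with bounded sublevel sets grows at least linearly. Hence $D_0\le w_0F+K_0$ on $\dom f_1$ for some constants $w_0,K_0$. By \eqref{eq:key} and induction, $D_k\le w_kF+K_k$, where $K_k$ is finite and $w_{k+1}=1+bw_k$. In particular, $w_k\to1/(1-b)$.

Take $\hat\rho\in(\rho,1)$ and put $\hat b=a+\hat\rho\in(b,1)$. The pair also belongs to $\C_{a,\hat b}$. For large $k$ we have $w_k\le1/(1-\hat b)$, so the gap \eqref{eq:V} formed with $\hat b$ is finite. Applying \eqref{eq:rates} from that iteration on concludes the proof.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:tight} and \ref{thm:best}}

Both theorems follow from one family of arrays. Given $\mu<L$, stepsizes $\gamma_k$ and a number $c\ge0$, put
\[
\theta_k=\max\{0,\gamma_kL-1\},\qquad b_k=1-\gamma_k\mu .
\]
Starting from $U_0=S_0=1$, define
\begin{equation}\label{eq:US}
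\begin{aligned}
U_{k+1}&=\big(\theta_k+\max\{0,b_k\}\big)U_k,\\
S_{k+1}&=\theta_kU_k+b_kS_k-\gamma_kc .
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:ext}
If $S_0,\dots,S_N\ge0$, there is an admissible array with $\Phi_*=0$, $\Phi_0=\dots=\Phi_N=c$, $t^k_*=S_k$ and $\max_lt^0_l=1$.
\end{lemma}

\begin{proof}
Set $\varphi_k=c-\theta_kU_k/\gamma_k$. For $l=*$, the upper inequality in \eqref{eq:array} is then an equality. For $l\ne*$, condition \eqref{eq:array} reads
\[
t^{k+1}_l\in\theta_kU_k+[\,1-\gamma_kL,\ b_k\,]\cdot t^k_l .
\]
As $t^k_l$ ranges over $[0,U_k]$, the union of these intervals is exactly $[0,U_{k+1}]$. Every point of $[0,U_{k+1}]$ thus has a predecessor in $[0,U_k]$, and every point of $[0,U_k]$ has a successor in $[0,U_{k+1}]$. For each $l\le N$, start from $t^l_l=0$ and extend the sequence $(t^k_l)_k$ backward and forward.
\end{proof}

Apply Proposition~\ref{prop:interp} to this array. As the tolerance tends to zero, the resulting instances satisfy
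\begin{equation}\label{eq:lim}
\Omega/M\to1,\qquad\Delta_N/M\to c .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:tight}]
Take $\gamma_k=1$, $L=1-a$ and $\mu=1-b$. With $f_2=H-F$, the pair $(f_1,f_2)$ lies in $\C_{a,b}$, and \eqref{eq:DCA} is the entropic update on $\Sigma$. The recursion \eqref{eq:US} gives
\[
U_k=\rho^k,\qquad S_k=\rho^k-c\,(1+b+\dots+b^{k-1}).
\]
The choice $c=(1-b)\rho^N$ keeps $S_k\ge0$ for $k\le N$, and \eqref{eq:lim} yields the bound on $\Delta_N$. For the bound on $V_N$, choose $c=0$ and evaluate \eqref{eq:V} at $u=e_*$. After division by $M$, the result tends to $S_N=\rho^N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:best}]
Let $\beta=1-\mu/L$. For (i), apply \eqref{eq:comb} to the split $F/L=H-(H-F/L)$ on $\Sigma$, for which $a=0$ and $b=\beta$. At a minimizer $x^*$ we obtain
\[
D_{k+1}(x^*)\le\beta D_k(x^*)-\Delta_{k+1}/L .
\]
Since $\Delta_k$ is nonincreasing and $D_N(x^*)\ge0$, unrolling gives $\Delta_N\le c_ND_0(x^*)\le c_N\Omega$.

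For (ii), take $c=c_N$. Define $s_0=1$ and $s_{k+1}=\beta s_k-c/L$. Then
\[
s_k=\beta^k\Big(1-\frac cL\sum_{i=1}^k\beta^{-i}\Big)\ge0\qquad(k\le N).
\]
We show by induction that $s_k\le S_k\le U_k$ for $k\le N$. The upper bound propagates directly through \eqref{eq:US}. For the lower bound, we start from
\[
S_{k+1}\ge(\theta_k+b_k)S_k-\gamma_kc .
\]
If $\gamma_k\le1/L$, the right-hand side is at least $\beta s_k-c/L=s_{k+1}$. If $\gamma_k>1/L$, it equals $\gamma_kL(\beta S_k-c/L)$, which is at least $\gamma_kLs_{k+1}\ge s_{k+1}$. Hence Lemma~\ref{lem:ext} applies, and \eqref{eq:lim} gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cycle}}

\begin{proof}
\textbf{Necessity.} We sum over cyclic shifts of the run, a device used for the heavy-ball method in \cite{GTD}. Consider a cycle of period $n$. The functions $D_k$ are $n$-periodic for $k\ge1$. Put
\[
\tau_m=\sum_{k=1}^nD_{k+m}(x^k).
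\]
Then $\tau_0=\tau_n=0$, while
\[
\tau_1=\sum_{k=1}^nT_k=\sum_{k=1}^n\big(F(x^k)-\varphi_k\big)>0 .
\]
In particular $n\ge2$. Write \eqref{eq:key} at iteration $k+m$ with $u=x^k$, and sum over $k$:
\[
\tau_1+a\tau_m\le\tau_{m+1}\le\tau_1+b\tau_m .
\]
For $m=n-1$ this gives $|a|\tau_{n-1}\ge\tau_1$, so $a<0$. If $b\ge1$, it follows that $b-a>1$.

If $b<1$, the upper bounds give $\tau_{n-1}\le\tau_1(1+b+\dots+b^{n-2})$, and hence
\[
|a|\,(1+b+\dots+b^{n-2})\ge1 .
\]
For $b=0$ this says that $a\le-1$. For $0<b<1$ it implies $|a|>1-b$. In each case $(a,b)$ is as stated.

\smallskip\noindent\textbf{Sufficiency for $b=0$.} Here $a\le-1$. The pair $f_1=H$, $f_2=-H$ gives $\log x^{k+1}=-\log x^k$, which has cycles.

\smallskip\noindent\textbf{Sufficiency for $b>0$.} Here $a<0<b$ and $b-a>1$. After shrinking the interval, we may also assume that $-1<a$, that $b<1$, and that $\sigma:=(a+b)/2\ne0$. Let $r=(b-a)/2$. We look for
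\[
f_2(x)=\sigma H(x)-Mx_2+R_M(x),
\]
with $R_M$ from Lemma~\ref{lem:bump}. Any such pair $(H,f_2)$ lies in $\C_{a,b}$. Its objective is coercive because $R_M$ is bounded and $\sigma<1$, and strictly convex because $b<1$. In the coordinates $z=M^{-1}\log x$, the iteration near a point $z^j$ of the lemma is
\begin{equation}\label{eq:loc}
z\ \mapsto\ \sigma z-(0,1)+v^j .
\end{equation}

We first choose the differences $\eta_j=z^j_1-z^j_2$. Since $1-b<|a|$, there are $s\in(\max\{0,\sigma\},b)$ and $\epsilon\in(0,1)$ with $(1+\epsilon)(1-s)<|a|$. Set $\eta_0=-\epsilon$ and $\eta_{j+1}=1+s\eta_j$. Then $\eta_j>0$ for $j\ge1$, and $\eta_j\to1/(1-s)$. For some $n\ge2$, we therefore have
\[
s_{n-1}:=-(1+\epsilon)/\eta_{n-1}\in(a,0).
\]
Keep $\eta_0,\dots,\eta_{n-1}$, put $s_j=s$ for $0\le j\le n-2$, and read indices modulo $n$. Then
\begin{equation}\label{eq:gap}
\eta_{j+1}=1+s_j\eta_j,\qquad|s_j-\sigma|<r\qquad\text{for all }j .
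\end{equation}

Next, define
\begin{align*}
v^0&=\big((s-\sigma)\eta_0,\ 0\big),\\
v^j&=\big(0,\ (\sigma-s_j)\eta_j\big)&&(1\le j<n),\\
z^j&=\big(\kappa\sigma^{j-1},\ \kappa\sigma^{j-1}-\eta_j\big)&&(1\le j\le n),
\end{align*}
where $\kappa=v^0_1/(1-\sigma^n)\ne0$ and $z^0=z^n$.

The largest coordinate of $z^0$ is the second one. For $1\le j<n$ it is the first one, and its values $\kappa\sigma^{j-1}$ are distinct because $0<|\sigma|<1$. Together with \eqref{eq:gap}, this verifies the hypotheses of Lemma~\ref{lem:bump}.

The map \eqref{eq:loc} sends $z^j$ to $z^{j+1}$. For the first coordinate this follows from the choice of $\kappa$, and for the difference of the coordinates it is \eqref{eq:gap}. The points $\exp(Mz^j)$ thus form a periodic run. They are distinct and the subproblems have unique solutions, so none of them is critical. Near $z^0$, the $n$-th iterate of the map is affine with linear part $\sigma^nI$. The cycle is therefore attracting.
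\end{proof}

\section{Threshold for a fixed convex term}\label{sec:fixed}

The previous sections treat the worst case over $f_1$. We now fix $f_1$, write $D=D_{f_1}$, and drop the upper bound on the curvature of $f_2$. For mirror descent, this means assuming only that $Lh-f$ is convex. The descent range of Proposition~\ref{prop:descent} then turns out to be, up to its endpoint, the whole range of convergence.

\begin{theorem}\label{thm:fixed}
Let $d\ge2$. Let $f_1$ be proper, lower semicontinuous and convex, with an open domain on which it is $C^2$ with a positive definite Hessian.
\begin{enumerate}
\item[(i)] If $|a|<\alpha(f_1)$, then $\sum_kT_k<\infty$ for every run and every $f_2$ with $(f_1,f_2)\in\C_{a,\infty}$.
\item[(ii)] If $|a|>\alpha(f_1)$, then \eqref{eq:DCA} has a cycle for some $f_2$ of class $C^2$ with $(f_1,f_2)\in\C_{a,\infty}$.
\end{enumerate}
\end{theorem}

\begin{proof}
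Part (i) is Proposition~\ref{prop:descent}. For (ii), let $\theta=|a|$. The cycle will consist of one long step that raises the objective, followed by many short steps that return to its starting point.

\smallskip\noindent\textbf{The return path.} Since $\theta>\alpha(f_1)$, there are $p\ne q$ with $D(p,q)<\theta D(q,p)$. The convex function
\[
e(x)=D(x,q)+\theta D(x,p)-D(p,q)
\]
satisfies $e(p)=0$, $\nabla e(p)\ne0$ and $e(q)>0$. The function $D(\cdot,p)$ is lower semicontinuous and convex with a unique minimizer, so its sublevel sets are compact. Hence $E=\{e\le0\}$ is a compact convex subset of $\dom f_1$ with nonempty interior.

The open set $\dom f_1\setminus E$ is connected. Indeed, each of its points can be moved radially to the boundary of a slight dilation of $E$, and this boundary is connected because $d\ge2$.

Join $q$ by a polygonal path in this set to $p+s\nabla e(p)$ for a small $s>0$, and append the segment to $p$. After removing loops and rounding corners, we obtain an injective $C^1$ curve $\Gamma:[0,1]\to\dom f_1$ from $q$ to $p$ with $\Gamma'\ne0$. It avoids $E$ before time $1$ and reaches $p$ transversally. Hence, for some $\kappa>0$,
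\begin{equation}\label{eq:trans}
e(\Gamma(t))\ge\kappa(1-t)\qquad(0\le t\le1).
\end{equation}
The function
\[
W(s,t)=D(\Gamma(s),\Gamma(t))/(s-t)^2
\]
extends to a continuous positive function on $[0,1]^2$. Let $W_-$ and $W_+$ be its minimum and maximum.

\smallskip\noindent\textbf{The models.} For a large integer $n$, let $x^j=\Gamma(j/n)$ for $0\le j\le n$, and let $x^{n+1}=x^0=q$. For $0\le j\le n$, define
\begin{align*}
F_j&=\textstyle\sum_{k=j}^{n-1}D(x^k,x^{k+1}),\\
m_j(x)&=F_j-D(x^j,x^{j+1})\\
&\qquad+D(x,x^{j+1})+\theta D(x,x^j).
\end{align*}
Then $m_j(x^j)=F_j$ and $m_n=e$. We claim that, for large $n$,
\begin{equation}\label{eq:strict}
m_j(x^i)>F_i\qquad(0\le i,j\le n,\ i\ne j).
\end{equation}

If $j=n$, this follows from \eqref{eq:trans} and $F_i\le W_+(n-i)/n^2$. If $j<i$, then $m_j(x^i)>F_{j+1}\ge F_i$.

If $i<j<n$, put $\ell=j+1-i\ge2$. It suffices to show that $D(x^i,x^{j+1})>F_i-F_{j+1}$, that is,
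\[
\ell^2\,W\Big(\frac in,\frac{j+1}n\Big)>\sum_{k=i}^{j}W\Big(\frac kn,\frac{k+1}n\Big).
\]
This is clear when $\ell>W_+/W_-$. Otherwise, all the arguments lie within $W_+/(nW_-)$ of each other. The ratios between these values of $W$ then tend to $1$ uniformly as $n\to\infty$, and the inequality follows from $\ell^2\ge2\ell$. This proves \eqref{eq:strict}.

\smallskip\noindent\textbf{The split.} Each function $(1+\theta)f_1-m_j$ is affine, with gradient $\nabla f_1(x^{j+1})+\theta\nabla f_1(x^j)$. By \eqref{eq:strict}, the $j$-th of them is strictly the largest at $x^j$.

Convolve their maximum with a symmetric mollifier of small support. The result is a smooth convex function $P$ that differs from the maximum by a bounded amount and coincides with the $j$-th affine function near $x^j$.

Set $f_2=P-\theta f_1$. Then $f_2-af_1=P$ is convex, and $F=(1+\theta)f_1-P$ is bounded below because every $m_j$ is. Finally, $\nabla f_2(x^j)=\nabla f_1(x^{j+1})$ for $0\le j\le n$. Since $f_1$ is strictly convex, $x^0,\dots,x^n$ is a cycle.
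\end{proof}

\begin{remark}
If $\alpha(f_1)=1$, then $D$ is symmetric, so
\[
2\big(f_1(u)-f_1(x)\big)=\langle\nabla f_1(u)+\nabla f_1(x),u-x\rangle .
\]
Differentiating in $x$ gives $\nabla f_1(u)=\nabla f_1(x)+\nabla^2f_1(x)(u-x)$, and $f_1$ is quadratic. For every nonquadratic $f_1$ as in Theorem~\ref{thm:fixed}, we can therefore choose $\alpha(f_1)<|a|<1$. This gives a cycle of DCA although $\nabla^2f_1+\nabla^2f_2\succ0$ everywhere. The condition $\mu_1+\mu_2>0$ of \cite{RPG24} thus cannot be replaced by its pointwise version.
\end{remark}

\section{Conclusion}

We determined how much hypoconvexity DCA tolerates when curvature is measured relative to the convex term. For $a<0$, the threshold over all convex terms is the line $b-a=1$. Below it, a duality gap contracts by the exact factor $b-a$, even when the objective increases. Above it, the entropy in two variables already produces cycles.

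The question of the best split also has a definite answer in this setting. On convex problems, no predetermined sequence of shifts by multiples of the kernel has a better worst case over all kernels than the split in which $f_2$ is just convex.

Several questions remain open. On the line $b-a=1$ with $a<0<b$, we have excluded cycles but not proved convergence. For a fixed $f_1$ and finite $b$, the threshold for $|a|$ is at least $\max\{\alpha(f_1),1-b\}$, but we do not know it in general. Lastly, the examples behind Theorem~\ref{thm:best} have dimension growing with $N$, and they do not cover adaptive stepsize rules such as that of \cite{KDPT}.

\end{document}
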